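# A variable-weight sketch-and-project method for tensor equations with the optimal convergence factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Zhang and Li proved that the sketch-and-project method for $\mathcal A*\mathcal X*\mathcal B=\mathcal C$ converges in mean square, with a factor that tends to one as the equation becomes ill conditioned. We first show that the infimum of their factor over all weights is $1-\sigma$, where $\sigma$ depends only on ranks of sketches. We then propose a method that updates its weights at random times and, under the same assumption, attains every factor larger than $1-\sigma$. Conditioning enters its iteration count only logarithmically. We also prove that no one-step method has a factor below $1-\sigma$, and that $1-\sigma$ never exceeds the known factor of accelerated sketch-and-project. Finally, we discuss special cases and the cost of the method.

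## 1 Introduction

Let $\mathcal A\in\mathbb R^{m\times r\times l}$, $\mathcal B\in\mathbb R^{s\times n\times l}$ and $\mathcal C\in\mathbb R^{m\times n\times l}$. This paper concerns the consistent equation
$$\mathcal A*\mathcal X*\mathcal B=\mathcal C,\tag{1}$$
where $*$ is the t-product [2].

Building on [3, 4], Tang, Zhang and Li [1] introduced the sketch-and-project method TESP for (1). Each step projects the iterate onto a randomly sketched equation, in a norm given by two fixed weights $\mathcal M$ and $\mathcal N$. Their main theorem gives a mean-square factor $1-\mu(\mathcal M,\mathcal N)$. For their two-sided Kaczmarz method, $1/\mu$ is essentially the product of the squared scaled condition numbers of $\mathcal A$ and $\mathcal B$.

Stronger results for general linear systems apply to (1) after vectorization. Nesterov acceleration replaces $\mu$ by $\sqrt{\mu/\nu}$, where $\nu\ge1$ is a second-moment parameter [5]. Block and subspace-constrained methods [6, 7] reduce the dependence on the spectrum but do not remove it. Dereziński and Dong [8] obtained a last-iterate residual bound without condition numbers, but it decays only like $1/t$.

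We keep the assumption of [1], allow arbitrary sketching distributions, and prove the following.

1. The supremum of $\mu(\mathcal M,\mathcal N)$ over all weights is a number $\sigma$ defined by ranks alone (Theorem 2).
2. A variable-weight method, VTESP, attains the factor $1-q$ for any $q<\sigma$, without being given good weights (Theorem 3). This is the main result.
3. For every equation and all sketching distributions, the worst-case relative squared error of any one-step method is at least $(1-\sigma)^t$ (Theorem 4). Moreover, $\sqrt{\mu/\nu}\le\sqrt{\mu\sigma}\le\sigma$ (Proposition 5).

For example, with uniform Kaczmarz sampling and data in general position, $\sigma=1/(rs)$ however ill conditioned (1) is.

Several ingredients come from elsewhere. For finitely many sketches, the rank formula of Lemma 2 is a one-sided form of the criterion for radial isotropic position and Brascamp–Lieb scaling [9–12]. Robust subspace conditions are used in [13, 14] to bound the logarithm of the condition number of exact scalings linearly in the dimension. For our approximate scalings the dependence is logarithmic. The weight update is a sampled, damped step of Tyler's iteration [15]. Triggering an update by a coin toss is borrowed from loopless variance reduction [16], and the first lower bound uses the optimal-gain comparison of Kalman filtering [17]. To our knowledge, the supermartingale that couples Tyler's iteration to the projections, and the resulting optimal factor, are new.

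Section 2 collects the preliminaries. Section 3 presents the method and its convergence theory, and Section 4 the lower bounds. Special cases are treated in Section 5 and the implementation in Section 6. The longer proofs are in the appendix.

## 2 Notation and preliminaries

For a tensor $\mathcal X$, we write $X_k$ for the $k$-th frontal slice of $\texttt{fft}(\mathcal X,[\,],3)$, where $k\in[l]=\{1,\dots,l\}$. The t-product and the Moore–Penrose inverse act slice by slice, and transposition acts as $X_k\mapsto X_k^H$. A family of slices comes from a real tensor exactly when $X_{l-k+2}=\overline{X_k}$, with indices modulo $l$. Put $\mathbb F_k=\mathbb R$ if $k\equiv l-k+2$, and $\mathbb F_k=\mathbb C$ otherwise.

A *weight* is a T-symmetric T-positive definite tensor, that is, a real tensor with Hermitian positive definite Fourier slices. The Loewner order $\preceq$ between weights is taken slice by slice. The weighted norm of [1] is
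$$\|\mathcal X\|_{F(\mathcal M,\mathcal N)}^2=\|\mathcal M^{1/2}*\mathcal X*\mathcal N^{1/2}\|_F^2=\frac1l\sum_{k=1}^l\operatorname{tr}(X_k^HM_kX_kN_k).\tag{2}$$

We write $\Pi_U$ for the orthogonal projector onto a subspace $U$, and $\Pi_P$ for the one onto the range of a matrix $P$. For $M\succ0$, define
$$\Phi_P(M)=P(P^HM^{-1}P)^\dagger P^H,\qquad Z_P(M)=M^{-1/2}\Phi_P(M)M^{-1/2}=\Pi_{M^{-1/2}P}.$$

**Lemma 1** (cf. [18]). *If $M\succeq cM'\succ0$ with $c>0$, then $\Phi_P(M)\succeq c\,\Phi_P(M')$.*

*Proof.* We have $x^H\Phi_P(M)x=\|Z_P(M)M^{1/2}x\|^2=\min\{y^HMy:P^Hy=P^Hx\}$. ∎

Let $\mathcal S\in\mathbb R^{m\times\tau\times l}$ and $\mathcal V\in\mathbb R^{n\times\zeta\times l}$ be independent, with distributions $\mathfrak D_{\mathcal S}$ and $\mathfrak D_{\mathcal V}$. Put
$$\mathcal E=\mathcal S*(\mathcal S^T*\mathcal A*\mathcal M^{-1}*\mathcal A^T*\mathcal S)^\dagger*\mathcal S^T,\qquad \mathcal G=\mathcal V*(\mathcal V^T*\mathcal B^T*\mathcal N^{-1}*\mathcal B*\mathcal V)^\dagger*\mathcal V^T.\tag{3}$$
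A TESP step draws a fresh pair $(\mathcal S,\mathcal V)$ and sets
$$\mathcal X^{t+1}=\mathcal X^t-\mathcal M^{-1}*\mathcal A^T*\mathcal E*(\mathcal A*\mathcal X^t*\mathcal B-\mathcal C)*\mathcal G*\mathcal B^T*\mathcal N^{-1}.\tag{4}$$

Let $P_k=A_k^HS_k$ and $Q_k=B_kV_k$, and define
$$\mu(\mathcal M,\mathcal N)=\min_{k\in[l]}\lambda_{\min}\big(\mathbb EZ_{P_k}(M_k)\big)\,\lambda_{\min}\big(\mathbb EZ_{Q_k}(N_k)\big).$$
The hypothesis of [1] is that $\mu(\mathcal M,\mathcal N)>0$, and we assume it throughout. By Lemma 1, it does not depend on the weights. It implies that (1) has a unique solution $\mathcal X^\star$. The initial point $\mathcal X^0$ is deterministic.

**Theorem 1** ([1, Sections 3.1 and 4]). *With fixed weights, the iteration (4) satisfies*
$$\mathbb E\|\mathcal X^t-\mathcal X^\star\|^2_{F(\mathcal M,\mathcal N)}\le(1-\mu(\mathcal M,\mathcal N))^t\,\|\mathcal X^0-\mathcal X^\star\|^2_{F(\mathcal M,\mathcal N)}.$$

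The next quantity will replace the smallest eigenvalue.

**Definition 1.** Let $P$ be a random matrix with $d$ rows over $\mathbb F\in\{\mathbb R,\mathbb C\}$, and let $\gamma\in[0,1)$. For a subspace $U\subseteq\mathbb F^d$, let $\operatorname{rk}_\gamma(P,U)$ be the number of singular values of $\Pi_U\Pi_P$ that exceed $\gamma$. The *rank density* of $P$ at resolution $\gamma$ is
$$\sigma_\gamma(P)=\inf_{U\ne\{0\}}\frac{\mathbb E\operatorname{rk}_\gamma(P,U)}{\dim U}.$$

Since $\operatorname{rk}_0(P,U)=\dim(P^HU)$, we have $\sigma_0(TP)=\sigma_0(P)$ for every fixed invertible $T$.

**Lemma 2.** *Let $P$ be as in Definition 1.*

*(a) The infimum is attained, and $\sigma_\gamma(P)\uparrow\sigma_0(P)$ as $\gamma\downarrow0$.*

*(b) Every $M\succ0$ satisfies $\lambda_{\min}(\mathbb EZ_P(M))\le\sigma_0(P)$.*

*(c) Let $\gamma,\epsilon\in(0,1)$, $\sigma_\gamma(P)>0$ and $R=3/(\epsilon\gamma^2)$. There is a matrix $M$ over $\mathbb F$ with*
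$$R^{-2-3\epsilon^{-1}\log d}\,I\preceq M\preceq I,\qquad \mathbb EZ_P(M)\succeq(1-\epsilon)\sigma_\gamma(P)\,I.$$

We also need the matrix Chernoff inequality.

**Lemma 3** ([19, Theorem 1.1]). *Let $Y_j$ be finitely many independent Hermitian $d\times d$ matrices with $0\preceq Y_j\preceq I$, and let $\lambda=\lambda_{\min}(\sum_j\mathbb EY_j)$. For $\delta\in(0,1)$,*
$$\mathbb P\Big[\lambda_{\min}\Big(\sum_jY_j\Big)\le(1-\delta)\lambda\Big]\le d\,e^{-\delta^2\lambda/2}.$$

## 3 The proposed method

We first find the best factor that Theorem 1 can give, and then construct a method that approaches it.

### 3.1 The best factor over all weights

Taking rank densities over $\mathbb F_k$, define
$$\sigma_\gamma=\min_{k\in[l]}\sigma_\gamma(P_k)\,\sigma_\gamma(Q_k),\qquad\sigma=\sigma_0,\qquad \kappa=\Big(\frac{3}{\epsilon\gamma^2}\Big)^{4+3\epsilon^{-1}\log(rs)}.\tag{5}$$

**Theorem 2.** *We have $\sup_{\mathcal M,\mathcal N}\mu(\mathcal M,\mathcal N)=\sigma=\lim_{\gamma\downarrow0}\sigma_\gamma$. Moreover, if $\gamma,\epsilon\in(0,1)$ and $\sigma_\gamma>0$, there are weights $\mathcal M^\star\preceq\mathcal I_r$ and $\mathcal N^\star\preceq\mathcal I_s$ with*
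$$\mu(\mathcal M^\star,\mathcal N^\star)\ge(1-\epsilon)^2\sigma_\gamma,\qquad\lambda_{\min}(M_k^\star)\lambda_{\min}(N_k^\star)\ge1/\kappa\quad(k\in[l]).$$

**Remark 1.** For fixed sketching distributions, $\sigma$ is unchanged when $\mathcal A$ and $\mathcal B$ are replaced by $\mathcal A*\mathcal T$ and $\mathcal T'*\mathcal B$ with $\mathcal T,\mathcal T'$ invertible. In this sense it is independent of conditioning. Taking whole spaces in Definition 1 gives $\sigma\le\tau\zeta/(rs)$.

### 3.2 VTESP method

Given a target rate $q\in(0,1)$ and a slack $\epsilon\in(0,1)$, set
$$\eta=\frac{\epsilon q}8,\qquad p=1-(1-q)(1-\eta)^2,\qquad\Lambda=\log\frac{128rs}{\epsilon^2},$$
$$b_{\mathcal S}=1+\Big\lceil\frac{32\Lambda\zeta}{\epsilon^2qs}\Big\rceil,\qquad b_{\mathcal V}=1+\Big\lceil\frac{32\Lambda\tau}{\epsilon^2qr}\Big\rceil.$$

**Algorithm 1** (VTESP method).

**Input:** $\mathcal X^0,\mathcal A,\mathcal B,\mathcal C$.

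**Parameters:** $\mathfrak D_{\mathcal S},\mathfrak D_{\mathcal V},q,\epsilon$, and initial weights $\mathcal M^0,\mathcal N^0$.

Set $t=0$, $\mathcal M=\mathcal M^0$ and $\mathcal N=\mathcal N^0$. Repeat the following pass, with all random choices independent.

- With probability $p$, *refresh*. Draw $b_{\mathcal S}$ copies of $\mathcal S$ and $b_{\mathcal V}$ copies of $\mathcal V$. Form $\mathcal E_j$ and $\mathcal G_j$ from them by (3), and set
$$\mathcal M\leftarrow\eta\mathcal M+\frac{1-\eta}{b_{\mathcal S}}\sum_j\mathcal A^T*\mathcal E_j*\mathcal A,\qquad\mathcal N\leftarrow\eta\mathcal N+\frac{1-\eta}{b_{\mathcal V}}\sum_j\mathcal B*\mathcal G_j*\mathcal B^T.$$
- Otherwise, *project*. Compute $\mathcal X^{t+1}$ by (4) and increase $t$ by one.

**Output:** the last iterate.

A refresh does not use $\mathcal C$. Thus $\mathcal X^t$ uses exactly $t$ sketched equations, as in TESP.

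**Theorem 3.** *The iterates of Algorithm 1 have the following properties for all $t\ge0$.*

*(a) For every pair of weights $\mathcal M^\star\preceq\mathcal M^0$, $\mathcal N^\star\preceq\mathcal N^0$ with $q\le(1-\epsilon)\mu(\mathcal M^\star,\mathcal N^\star)$,*
$$\mathbb E\|\mathcal X^t-\mathcal X^\star\|^2_{F(\mathcal M^\star,\mathcal N^\star)}\le(1-q)^t\,\|\mathcal X^0-\mathcal X^\star\|^2_{F(\mathcal M^0,\mathcal N^0)}.$$

*(b) If the initial weights are identities and $q\le(1-\epsilon)^3\sigma_\gamma$ for some $\gamma\in(0,1)$, then*
$$\mathbb E\|\mathcal X^t-\mathcal X^\star\|_F^2\le\kappa\,(1-q)^t\,\|\mathcal X^0-\mathcal X^\star\|_F^2.$$

*In particular, every factor $1-q>1-\sigma$ is attained when $\epsilon$ is small enough.*

**Remark 2.** The pair $(\mathcal M^\star,\mathcal N^\star)$ is not an input. The conditions $\mathcal M^\star\preceq\mathcal M^0$ and $\mathcal N^\star\preceq\mathcal N^0$ only fix a scale, because $\mu$ is scale invariant. If the averages in a refresh are replaced by exact expectations, part (a) also holds with $\epsilon=0$. The choice $(\mathcal M^\star,\mathcal N^\star)=(\mathcal M^0,\mathcal N^0)$ then gives the bound of Theorem 1.

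**Remark 3.** Take $\epsilon=1/2$ and $q=\sigma_\gamma/8$. The relative mean-square error is at most $\omega$ after
$$O\Big(\sigma_\gamma^{-1}\Big[\log\frac1\omega+\log(2rs)\log\frac2\gamma\Big]\Big)$$
iterations. Ill conditioning only affects how small $\gamma$ must be for $\sigma_\gamma$ to be close to $\sigma$.

**Remark 4.** The proof does not show that the computed weights are ever good. It uses the fact that a refresh replaces the squared weighted error by, essentially, the expected decrease of a projection. Whenever a projection would achieve little, a refresh therefore achieves much. At the probability $p$, the two effects cancel the dependence on the current state.

## 4 Optimality of the convergence factor

Let $(\mathcal S_t,\mathcal V_t)$, $t\ge0$, be independent copies of $(\mathcal S,\mathcal V)$.

**Definition 2.** A *one-step method* is a recursion
$$\mathcal X^{t+1}=\mathcal X^t-K_t\big(\mathcal S_t^T*(\mathcal A*\mathcal X^t*\mathcal B-\mathcal C)*\mathcal V_t\big).$$
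The real-linear map $K_t$ may depend on $\mathcal A$, $\mathcal B$, $t$, $\mathcal S_t$, $\mathcal V_t$, the sketching distributions, and auxiliary randomness independent of all the pairs $(\mathcal S_j,\mathcal V_j)$.

This class contains TESP and VTESP. It also allows arbitrary step sizes and time-varying preconditioners, including preconditioners on $\mathbb R^{rsl}$ without Kronecker structure.

**Theorem 4.** *Fix $\mathcal A,\mathcal B,\mathcal X^0$ and any inner-product norm on $\mathbb R^{r\times s\times l}$. With $\mathcal C=\mathcal A*\mathcal X^\star*\mathcal B$, put*
$$e_t=\sup_{\mathcal X^\star\ne\mathcal X^0}\frac{\mathbb E\|\mathcal X^t-\mathcal X^\star\|^2}{\|\mathcal X^0-\mathcal X^\star\|^2}.$$

*(a) Every one-step method has $e_t\ge(1-\sigma)^t$ for all $t$.*

*(b) Every algorithm that accesses $\mathcal C$ only through $\mathcal S_j^T*\mathcal C*\mathcal V_j$, $0\le j<t$, has $e_t\ge1-t\sigma$.*

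By Theorems 3 and 4(a), $1-\sigma$ is exactly the infimum of the mean-square factors of one-step methods, on every instance. Part (b) shows that even with unlimited memory, $1/(2\sigma)$ sketched equations are needed to halve the worst-case squared error.

Momentum methods fall outside Definition 2, so we compare with them directly. Let $L$ be the real matrix of the random map $\mathcal X\mapsto\mathcal S^T*\mathcal A*\mathcal X*\mathcal B*\mathcal V$. For a real positive definite $\Omega$ of order $rsl$, put $Z=Z_{L^T}(\Omega)$, $\bar Z=\mathbb EZ$, and
$$\mu=\lambda_{\min}(\bar Z),\qquad\nu=\lambda_{\max}\big(\bar Z^{-1/2}\,\mathbb E[Z\bar Z^{-1}Z]\,\bar Z^{-1/2}\big).$$
The accelerated method of [5, Theorem 3] has the factor $1-\sqrt{\mu/\nu}$.

**Proposition 5.** *For every $\Omega$, we have $\mu\le\sigma$ and $1/\nu\le\sigma$. Hence $\sqrt{\mu/\nu}\le\sqrt{\mu\sigma}\le\sigma$.*

The bound on $\nu$ refines the rank bound in [5, Lemma 2]. It shows that $\sigma$ exceeds the accelerated rate by a factor of at least $\sqrt{\sigma/\mu}$, which is unbounded even in fixed dimensions (Example 1).

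## 5 Some special cases

### 5.1 Gaussian sketches

Let $\tau\le r$ and $\zeta\le s$. Let $\mathcal S$ and $\mathcal V$ have standard Gaussian first frontal slices and all other frontal slices zero. Suppose each $A_k$ has full column rank and each $B_k$ has full row rank.

For a fixed subspace $U$, we have $\dim(P_k^HU)=\min\{\tau,\dim U\}$ almost surely, because a suitable minor is a nonzero polynomial in the Gaussian entries. The same argument applies to $Q_k$. Hence
$$\sigma=\frac{\tau\zeta}{rs}.$$
At a slightly smaller rate, the constant $\kappa$ can be removed from the residual bound. Write $\|\mathcal A\|_2=\max_k\|A_k\|_2$.

**Corollary 1.** *In this setting, take identity initial weights and $q=\frac{(1-\epsilon)\tau\zeta}{(r+\tau+1)(s+\zeta+1)}$. Then*
$$\mathbb E\|\mathcal A*\mathcal X^t*\mathcal B-\mathcal C\|_F^2\le(1-q)^t\,\|\mathcal A\|_2^2\,\|\mathcal B\|_2^2\,\|\mathcal X^0-\mathcal X^\star\|_F^2.$$

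### 5.2 Kaczmarz sketches

Let the sketches select one horizontal slice of $\mathcal A$ and one lateral slice of $\mathcal B$, both uniformly. Suppose any $r$ rows of each $A_k$ are independent, and so are any $s$ columns of each $B_k$.

At most $r-d$ rows of $A_k$ vanish on a subspace of dimension $d\ge1$, and $(m-r+d)/m\ge d/r$. Thus $\sigma_0(P_k)=1/r$. Likewise $\sigma_0(Q_k)=1/s$, so
$$\sigma=\frac1{rs}.$$
Exact preconditioning by $\mathcal A^T*\mathcal A$ and $\mathcal B*\mathcal B^T$ need not come close to this rate.

**Example 1.** Let $l=1$ and $m\ge2$. Let $A$ have rows $(1,\theta^i)$, $i\in[m]$, with $0<\theta<1$, and let $B=A^T$. Then $\sigma=1/4$.

As $\theta\to0$, the rows become parallel, so $\mu(I,I)\to0$. Also, $\operatorname{Range}(A)$ has an orthonormal basis tending to $[\mathbf e_1,(\mathbf 1-\mathbf e_1)/\sqrt{m-1}]$. The projectors onto the rows of this limit average to $\operatorname{diag}(1/m,1-1/m)$. Hence $\mu(A^TA,BB^T)\to1/m^2$.

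## 6 Implementation and computational complexity

### 6.1 Cost per iteration

Assume $\tau\le r$, $\zeta\le s$ and $q\le\min\{\sigma,1/2\}$. Work in the Fourier domain and store Cholesky factors of the weights.

1. Once the sketches are applied, a projection costs $O(l(r^2\tau+s^2\zeta))$ flops, as in TESP with dense weights.
2. Each auxiliary sketch costs $O(lr^2\tau)$ or $O(ls^2\zeta)$ flops. The new factorizations are dominated by this work, because $b_{\mathcal S}\ge r/\tau$ and $b_{\mathcal V}\ge s/\zeta$.
3. The expected number of refreshes per projection is $p/(1-p)\le4q$.

The expected cost of the refreshes, relative to that of the projections, is therefore
$$O\big(\epsilon^{-2}\Lambda\,(\tau/r+\zeta/s)\big).$$
For fixed $\epsilon$ this is at most logarithmic, and it tends to zero when $\tau/r+\zeta/s=o(1/\log(rs))$.

The weights occupy $O(l(r^2+s^2))$ numbers. If $r\asymp s$ and $\tau\asymp\zeta$, the storage and the projection cost have the same order as for unweighted TESP on dense data. For very unequal $r$ and $s$, dense weights cost more than identity weights.

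### 6.2 A computable error bound

The value of $\sigma$ need not be known. Let $J_t$ be the number of refreshes before $\mathcal X^t$ is produced. With the weights in use at that moment, define
$$\pi_t=(1-q)^t\,p^{J_t}\max_k\|M_k^{-1}\|_2\|N_k^{-1}\|_2.$$

**Proposition 6.** *Take identity initial weights. For arbitrary $q,\epsilon\in(0,1)$,*
$$\mathbb E\big[\|\mathcal X^t-\mathcal X^\star\|_F^2/\pi_t\big]\le\|\mathcal X^0-\mathcal X^\star\|_F^2.$$
*Under the hypothesis of Theorem 3(b), also $\mathbb E\pi_t\le l\kappa(1-q)^t$.*

**Remark 5.** Fix $\epsilon=1/2$, a resolution $\gamma$ with $\sigma_\gamma>0$, and $\omega,\delta\in(0,1)$. For $i=1,2,\dots$, run Algorithm 1 from $\mathcal X^0$ with $q=2^{-i}$ for
$$t_i=\Big\lceil2^i\log\frac{l\kappa\, i(i+1)}{\delta^2\omega}\Big\rceil$$
iterations. Stop as soon as $\pi_{t_i}\le\delta\omega/(i(i+1))$.

By Markov's inequality and a union bound, the probability of stopping with relative squared error above $\omega$ is at most $\delta$. The first run with $2^{-i}\le\sigma_\gamma/8$ passes the test with probability at least $1-\delta$. All earlier runs together use $O(t_i)$ iterations.

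## 7 Conclusion

The condition-dependent factor of TESP can be replaced by any factor above $1-\sigma$, for arbitrary sketching distributions and under the original assumption. No one-step method can do better. The analysis is in exact arithmetic, the constants in the batch sizes are not optimized, and we report no numerical experiments.

## Appendix A. Proofs for theoretical results

**Proof of Lemma 2.**

(a) Put $f_\gamma(U)=\mathbb E\operatorname{rk}_\gamma(P,U)/\dim U$. The nonzero subspaces, identified with their projectors, form a compact set on which the dimension is locally constant. The number of singular values above $\gamma$ is lower semicontinuous. By Fatou's lemma so is $f_\gamma$, and it attains its minimum.

By monotone convergence, $f_\gamma\uparrow f_0$ pointwise. For $c<\sigma_0(P)$, the open sets $\{f_\gamma>c\}$ increase as $\gamma\downarrow0$ and cover the compact set. One of them is therefore the whole set, which proves the limit.

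(b) Let $U\ne\{0\}$ and $U'=M^{1/2}U$. The matrix $\Pi_{U'}Z_P(M)\Pi_{U'}$ has eigenvalues in $[0,1]$ and rank $\dim(P^HU)$. Hence
$$\lambda_{\min}(\mathbb EZ_P(M))\dim U\le\mathbb E\operatorname{tr}\big(\Pi_{U'}Z_P(M)\Pi_{U'}\big)\le\mathbb E\operatorname{rk}_0(P,U).$$

(c) Put $\bar\Phi=\mathbb E\Phi_P$, $\lambda=(1-\epsilon)\sigma_\gamma(P)$ and $\delta=\epsilon/3$, so that $R\gamma^2=1/\delta$. Definition 1 applied to lines gives $\bar\Phi(I)\succ0$. By Lemma 1, $\bar\Phi(M)\succ0$ for all $M\succ0$. Define
$$M_{(0)}=I,\qquad M_{(j+1)}^{-1}=I+\lambda\,\bar\Phi(M_{(j)})^{-1}.$$
This recursion preserves order, and $M_{(1)}\prec I$. So the sequence decreases. We show that it is bounded below.

Fix $M=M_{(j)}$ with $j\ge1$. Conjugating $M^{-1}\preceq I+\lambda\bar\Phi(M)^{-1}$ by $M^{1/2}$ gives $I-M\preceq\lambda(\mathbb EZ_P(M))^{-1}$, that is,
$$\mathbb EZ_P(M)\preceq\lambda(I-M)^{-1}.\tag{6}$$
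Let $U_x$ be the span of the eigenvectors of $M$ with eigenvalue at most $x$, and let $c(x)=\dim U_x$. Suppose $x>0$ and $Rx\le\delta$.

The right singular vectors of $\Pi_{U_x}\Pi_P$ with singular values above $\gamma$ span a subspace $V\subseteq\operatorname{Range}(P)$ of dimension $\operatorname{rk}_\gamma(P,U_x)$. For $y\in V$ and $w=M^{-1/2}y$,
$$\|w\|^2\ge\frac{\|\Pi_{U_x}y\|^2}{x}\ge\frac{\gamma^2\|y\|^2}x,\qquad\|(I-\Pi_{U_{Rx}})w\|^2\le\frac{\|y\|^2}{Rx}\le\delta\|w\|^2.$$
Sum over an orthonormal basis of $M^{-1/2}V\subseteq\operatorname{Range}(Z_P(M))$. This gives
$$\operatorname{tr}\big(\Pi_{U_{Rx}}Z_P(M)\big)\ge(1-\delta)\operatorname{rk}_\gamma(P,U_x).$$
Taking expectations and using (6),
$$(1-\delta)\,\sigma_\gamma(P)\,c(x)\le\frac{\lambda}{1-\delta}\,c(Rx).$$
Since $1-\epsilon\le(1-\delta)^3$, it follows that $c(x)\le(1-\delta)c(Rx)$.

Iterating $J=1+\lfloor\delta^{-1}\log d\rfloor$ times gives $c(\delta R^{-J})\le e^{-\delta J}d<1$. Hence
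$$M_{(j)}\succeq\delta R^{-J}I\succeq R^{-J-1}I\succeq R^{-2-3\epsilon^{-1}\log d}I.$$
The sequence therefore converges to some $M$ with the stated bounds.

By Lemma 1, $\bar\Phi$ is continuous on positive definite matrices. Thus $M^{-1}=I+\lambda\bar\Phi(M)^{-1}\succeq\lambda\bar\Phi(M)^{-1}$. This gives $\bar\Phi(M)\succeq\lambda M$, which is the claim. ∎

**Proof of Theorem 2.** Lemma 2(b) gives $\mu(\mathcal M,\mathcal N)\le\sigma$, and Lemma 2(a) gives $\sigma_\gamma\to\sigma$.

Apply Lemma 2(c) over $\mathbb F_k$ to $P_k$ and $Q_k$, for one index $k$ from each conjugate pair. Use the complex conjugate matrices at the other index. These are the Fourier slices of real weights with the stated properties. Letting $\epsilon,\gamma\downarrow0$ identifies the supremum. ∎

**Proof of Theorem 3.** We prove (a) one Fourier slice at a time. Fix $k$ and drop it from the notation. Put
$$\alpha=\lambda_{\min}(\mathbb EZ_P(M^\star)),\qquad\beta=\lambda_{\min}(\mathbb EZ_Q(N^\star)).$$
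Then $q\le(1-\epsilon)\alpha\beta$ and $\alpha,\beta\le1$. Taking traces gives $\alpha\le\tau/r$ and $\beta\le\zeta/s$.

*Step 1: comparison with $M^\star$ and $N^\star$.* Write $b=b_{\mathcal S}$. A refresh draws copies $P^1,\dots,P^b$ of $P$ and replaces $M$ by
$$M'=\eta M+\frac{1-\eta}b\sum_j\Phi_{P^j}(M).$$
Define
$$u=\eta+(1-\eta)\,\lambda_{\min}\Big(\frac1b\sum_jZ_{P^j}(M^\star)\Big).$$
Define $N'$ and $v$ in the same way from the copies of $Q$.

By Lemma 1, $M\succeq gM^\star$ implies $M'\succeq guM^\star$. Let $g$ and $h$ be the products of the values of $u$ and of $v$ over all refreshes so far. Then at all times
$$M\succeq gM^\star,\qquad N\succeq hN^\star.\tag{7}$$

*Step 2: inverse moments.* Let $u_j$ be defined as $u$, but with the $j$-th term deleted from the sum. Then $\eta\le u_j\le u$, and $u_j$ is independent of $P^j$. Put $\chi_{\mathcal S}=\mathbb E[1/u_1]$, and define $\chi_{\mathcal V}$ likewise. We claim that
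$$p\,\chi_{\mathcal S}\chi_{\mathcal V}\le1.\tag{8}$$

Let $x=\alpha\zeta/(qs)$, so that $x\ge\alpha\beta/q\ge1$. The choice of $b$ gives $(b-1)\alpha\ge32\Lambda x/\epsilon^2$. In particular, $1/b\le\epsilon/16$.

Apply Lemma 3 with $\delta=\epsilon/4$, and note that $\eta+(1-\eta)y\ge y$ for $y\le1$. Outside an event of probability at most $re^{-\Lambda x}$,
$$u_1\ge(1-1/b)(1-\epsilon/4)\alpha\ge(1-5\epsilon/16)\alpha.$$
On that event we use $u_1\ge\eta$. Since $\alpha/\eta\le8sx/\epsilon$ and $xe^{-\Lambda x}\le e^{-\Lambda}$,
$$\alpha\chi_{\mathcal S}\le\frac1{1-5\epsilon/16}+\frac{8rs}\epsilon e^{-\Lambda}=\frac1{1-5\epsilon/16}+\frac\epsilon{16}\le\frac1{1-3\epsilon/8}.$$
The same bound holds for $\beta\chi_{\mathcal V}$. Finally, $p\le q+2\eta=(1+\epsilon/4)q$, so
$$p\,\chi_{\mathcal S}\chi_{\mathcal V}\le\frac{(1+\epsilon/4)(1-\epsilon)}{(1-3\epsilon/8)^2}\le1.$$

*Step 3: a supermartingale.* Consider the state before a pass. Let $t$ be the number of projections so far, and let $\Delta$ be the slice of $\mathcal X^t-\mathcal X^\star$. Put
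$$\Gamma=M^{1/2}\Delta N^{1/2},\qquad\Psi=\frac{\|\Gamma\|_F^2}{(1-q)^t\,gh}.$$
Let $\Psi'$ be the value after the pass. Expectations in this step are conditional on all earlier passes.

If $\Gamma=0$, then $\Psi'=0$. Otherwise put $\bar Z=\mathbb EZ_P(M)$, $\bar W=\mathbb EZ_Q(N)$ and
$$\vartheta=\frac{\operatorname{tr}(\Gamma^H\bar Z\Gamma\bar W)}{\|\Gamma\|_F^2}\in[0,1].$$

A projection replaces $\Gamma$ by $\Gamma-Z_P(M)\Gamma Z_Q(N)$. This lowers $\|\Gamma\|_F^2$ by $\operatorname{tr}(\Gamma^HZ_P(M)\Gamma Z_Q(N))$. By the independence of $P$ and $Q$,
$$\mathbb E[\Psi'\mid\text{projection}]=\frac{1-\vartheta}{1-q}\,\Psi.\tag{9}$$

For a refresh, we have $\Phi_{P^j}(M)/u\preceq\Phi_{P^j}(M)/u_j$, where $u_j$ is independent of $P^j$. Also $\mathbb E[1/u]\le\chi_{\mathcal S}$. Therefore
$$\mathbb E[M'/u]\preceq\chi_{\mathcal S}\,M^{1/2}\bar Z_\eta M^{1/2},\qquad\bar Z_\eta=\eta I+(1-\eta)\bar Z.$$
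The analogous bound holds for $N'/v$, with $\bar W_\eta=\eta I+(1-\eta)\bar W$. Expanding and using $0\preceq\bar Z,\bar W\preceq I$ gives
$$\frac{\operatorname{tr}(\Gamma^H\bar Z_\eta\Gamma\bar W_\eta)}{\|\Gamma\|_F^2}\le\eta^2+2\eta(1-\eta)+(1-\eta)^2\vartheta=1-(1-\eta)^2(1-\vartheta).\tag{10}$$
The two batches are independent, and $\operatorname{tr}(\Delta^HM'\Delta N')$ is linear and increasing in each of $M'$ and $N'$. Hence
$$\mathbb E[\Psi'\mid\text{refresh}]\le\chi_{\mathcal S}\chi_{\mathcal V}\big[1-(1-\eta)^2(1-\vartheta)\big]\Psi.\tag{11}$$

Combine (8), (9) and (11) with the identity $(1-p)/(1-q)=(1-\eta)^2$:
$$\mathbb E\Psi'\le\big[1-(1-\eta)^2(1-\vartheta)\big]\Psi+(1-\eta)^2(1-\vartheta)\Psi=\Psi.$$
Thus $\Psi$, indexed by passes, is a nonnegative supermartingale.

*Step 4: conclusion.* The pass that produces $\mathcal X^t$ is an almost surely finite stopping time, since $p<1$. At that time, (7) gives
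$$\operatorname{tr}(\Delta^HM^\star\Delta N^\star)\le(1-q)^t\,\Psi.$$
By optional stopping, $\mathbb E\Psi$ is at most its initial value. Averaging over $k$ and using (2) proves (a).

For (b), apply (a) to the weights of Theorem 2 and use $\|\cdot\|_F^2\le\kappa\|\cdot\|^2_{F(\mathcal M^\star,\mathcal N^\star)}$. The last assertion follows from $\sigma_\gamma\to\sigma$.

For the exact variant in Remark 2, we have $\eta=0$, $p=q$, $u=\alpha$ and $v=\beta$. Then (8) and (11) hold with $\chi_{\mathcal S}=1/\alpha$ and $\chi_{\mathcal V}=1/\beta$, and the rest is unchanged. ∎

The lower bounds use one more lemma, in which rank densities of $L^T$ are taken over $\mathbb R$.

**Lemma 4.** *We have $0<\sigma_0(L^T)\le\sigma$.*

*Proof.* Choose $k$ attaining the minimum in (5) at $\gamma=0$. Let $U$ and $U'$ be basis matrices of minimizing subspaces for $P_k$ and $Q_k$. Consider the real tensors whose $k$-th Fourier slice is $UYU'^H$, with $Y$ over $\mathbb F_k$, and whose slices vanish except at $k$ and its conjugate index.

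On this space $L$ acts as $Y\mapsto(P_k^HU)Y(Q_k^HU')^H$. Its rank over $\mathbb F_k$ is the product of the ranks of the two factors. Passing to real dimensions multiplies the rank and the dimension by the same number. By independence, the expected rank divided by the dimension is $\sigma$. This proves the upper bound.

If $\mathcal X\ne0$, the standing assumption gives $\mathbb E\|\Pi_{P_k}X_k\Pi_{Q_k}\|_F^2>0$ for some $k$. So $L\mathcal X\neq0$ with positive probability. The minimum defining $\sigma_0(L^T)$ is attained, and is therefore positive. ∎

**Proof of Theorem 4.** Put $\sigma'=\sigma_0(L^T)$. Let $U$ be a basis matrix of a minimizing subspace $\mathcal U$, of dimension $D$. The random matrix $P=U^TL^T$ satisfies $\sigma_0(P)=\sigma'$ and $\mathbb E\operatorname{rank}P=\sigma'D$.

(a) We may assume $\sigma<1$. By Lemma 2, for each $\lambda<\sigma'$ there is $M\succ0$ with $\mathbb EZ_P(M)\succeq\lambda I$. This matrix has trace $\sigma'D$, so
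$$\mathbb EZ_P(M)\preceq\lambda'I,\qquad\lambda'=\sigma'D-(D-1)\lambda.$$
Take $\lambda$ so close to $\sigma'$ that $\lambda'<1$. Put $T=UM^{-1/2}$ and $H=TT^T$.

Since $Z_P(M)$ projects onto $\operatorname{Range}(T^TL^T)$, we have $LT(I-Z_P(M))=0$. Hence, for every matrix $K$,
$$(I-KL)H(I-KL)^T\succeq(I-KL)\,T(I-Z_P(M))T^T\,(I-KL)^T=T(I-Z_P(M))T^T.\tag{12}$$
The expectation of the right side is at least $(1-\lambda')H$.

Let $x_t$ be the vectorized error. Draw $x_0$ from $N(0,H)$, independently of everything else, and condition on the auxiliary randomness. Then $x_{t+1}=(I-K_tL_t)x_t$, and $(K_t,L_t)$ is independent of $x_t$. We claim that
$$\mathbb E(w^Tx_t)^2\ge(1-\lambda')^t\,w^THw\qquad\text{for all }w.$$
This holds for $t=0$. For the induction step, condition on $(K_t,L_t)$, apply the claim to the vector $(I-K_tL_t)^Tw$, and use (12).

The squared norm is a sum of squares of linear forms, so $\mathbb E\|x_t\|^2\ge(1-\lambda')^t\,\mathbb E\|x_0\|^2$. Thus $e_t\ge(1-\lambda')^t$. Let $\lambda\uparrow\sigma'$ and use $\sigma'\le\sigma$.

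(b) Orthogonality now refers to the given inner product. Draw $x=\mathcal X^\star-\mathcal X^0$ uniformly from the unit sphere of $\mathcal U$. Condition on the sketches and on the algorithm's own randomness, and put $\mathcal K=\mathcal U\cap\bigcap_{j<t}\ker L_j$.

The reflection $x\mapsto x-2\Pi_{\mathcal K}x$ preserves both the law of $x$ and the data seen by the algorithm. By the parallelogram law, the squared errors at $x$ and at its reflection have average at least $\|\Pi_{\mathcal K}x\|^2$. Therefore
$$e_t\ge\frac{\mathbb E\dim\mathcal K}D\ge1-\frac1D\sum_{j<t}\mathbb E\operatorname{rank}(L_jU)=1-t\sigma'\ge1-t\sigma.\qquad∎$$

The next two proofs use an elementary inequality. For $Y\succeq0$ and real $c$, checking eigenvalues gives
$$\Pi_Y\succeq2cY-c^2Y^2.\tag{13}$$

**Proof of Proposition 5.** Lemmas 2(b) and 4 give $\mu\le\sigma$.

Put $Y=\bar Z^{-1/2}Z\bar Z^{-1/2}$. Then $\mathbb EY=I$ and $\mathbb EY^2\preceq\nu I$. By (13) with $c=1/\nu$, we get $\mathbb E\Pi_Y\succeq I/\nu$. The range of $Y$ is that of $TL^T$, where $T=\bar Z^{-1/2}\Omega^{-1/2}$ is fixed and invertible. By Lemmas 2(b) and 4,
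$$1/\nu\le\sigma_0(TL^T)=\sigma_0(L^T)\le\sigma.\qquad∎$$

**Proof of Corollary 1.** Take $\mathcal M^\star=\mathcal A^T*\mathcal A/\|\mathcal A\|_2^2$ and $\mathcal N^\star=\mathcal B*\mathcal B^T/\|\mathcal B\|_2^2$. Fix $k$ and let $O=A_k(A_k^HA_k)^{-1/2}$, so that $O^HO=I$. Then $Z_{P_k}(M_k^\star)=\Pi_Y$, where
$$Y=\sum_{j=1}^\tau O^Hz_jz_j^TO$$
and the $z_j$ are independent real standard Gaussian vectors.

With $\Pi=OO^H$, the Gaussian fourth-moment formula gives
$$\mathbb E[(z^T\Pi z)zz^T]=rI+\Pi+\Pi^T\preceq(r+2)I.$$
Hence $\mathbb EY=\tau I$ and $\mathbb EY^2\preceq\tau(r+\tau+1)I$. By (13) with $c=1/(r+\tau+1)$, we obtain $\mathbb E\Pi_Y\succeq\frac{\tau}{r+\tau+1}I$. The same argument applies to $Q_k$, and Theorem 3(a) gives the result. ∎

**Proof of Proposition 6.** Let $J$ count the refreshes so far. Repeat Step 3 of the proof of Theorem 3 with $gh$ replaced by $p^J$. Equation (9) is unchanged. Since $\mathbb EM'=M^{1/2}\bar Z_\eta M^{1/2}$, and similarly for $N'$, inequality (10) gives (11) with $1/p$ in place of $\chi_{\mathcal S}\chi_{\mathcal V}$.

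The modified $\Psi$ is thus a supermartingale for every $q$. Optional stopping and averaging over $k$ give
$$\mathbb E\big[(1-q)^{-t}p^{-J_t}\|\mathcal X^t-\mathcal X^\star\|^2_{F(\mathcal M,\mathcal N)}\big]\le\|\mathcal X^0-\mathcal X^\star\|_F^2,$$
which implies the first claim.

For the second, use the weights of Theorem 2. In each slice, (7) gives $\|M_k^{-1}\|_2\|N_k^{-1}\|_2\le\kappa/(gh)$. By (8), $\mathbb E[p/(uv)]\le1$, so $p^J/(gh)$ is a nonnegative supermartingale starting at one. Bound the maximum over $k$ by the sum and apply optional stopping. ∎
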